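# Relative generic controllability and stabilizability of polynomial port-Hamiltonian descriptor networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Ilchmann, Kirchhoff and Schaller characterized relative generic controllability and stabilizability of linear port-Hamiltonian descriptor systems in which all matrices vary. We fix a constant interconnection, linear resistors and the ports. Only the storage laws vary, and these are strongly convex polynomials of prescribed even degrees. If all laws have the same degree, we prove two dichotomies. Either a linear-algebraic obstruction makes every such network uncontrollable, or the relative generic network is globally controllable in arbitrarily short time. Either no such network is stabilizable, or damping injection relative generically makes the energy decay exponentially, uniformly in the initial state. We also treat three patterns of unequal degrees. In particular, the controllability result holds for all even degrees if the storage variables are independent and unconstrained. The main tool for stabilization is a sufficient Hautus-type test for polynomial differential-algebraic equations.

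**Keywords** port-Hamiltonian system · differential-algebraic equation · polynomial system · structural controllability · damping injection · relative genericity

**Nomenclature**

| | |
|---|---|
| $[N]$, $S^c$ | $\{1,\dots,N\}$, and the complement of $S\subseteq[N]$ |
| $\mathbb R^S$, $\mathbb C^S$ | the vectors in $\mathbb R^N$, $\mathbb C^N$ that vanish outside $S$ |
| $L$, $z$ | $L=[\ell_1,\dots,\ell_N]$ and $z=L^\top x$ |
| $\operatorname{supp}x$ | $\{j: z_j\neq0\}$ |
| $X_S$, $L_S$ | $\{x:\operatorname{supp}x\subseteq S\}$ and $\operatorname{span}\{\ell_j:j\in S\}$, so that $X_S=L_{S^c}^\perp$ |
| $\rho^W$ | $\operatorname{diag}(\rho^{w_a})$ for $W=\operatorname{diag}(w_a)$ |

## 1 Introduction

We study nonlinear port-Hamiltonian descriptor systems

$$
\dot\xi=(J-R)\nabla_\xi H(x)+Bu,\qquad 0=\nabla_\eta H(x),\qquad y=B^\top\nabla_\xi H(x),\qquad H(x)=\sum_{j=1}^N h_j(\ell_j^\top x),\tag{1.1}
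$$

where $x=(\xi,\eta)\in\mathbb R^r\times\mathbb R^{n-r}$, $J=-J^\top$ and $R=R^\top\ge0$. The usual representation with a constraint $G^\top\nabla H=0$ and a multiplier term $G\lambda$ (see [3, 4]) takes this form in orthogonal coordinates with $\operatorname{im}G=\{0\}\times\mathbb R^{n-r}$. The data $J,R,B,L$ describe how the network is built, and $h_j$ is the energy of its $j$-th storage element. Two lines of research lead to our question: genericity for linear systems, and global control of polynomial systems.

Kirchhoff [2] proved relative generic controllability of linear port-Hamiltonian systems. Ilchmann, Kirchhoff and Schaller [1] found the dimension criteria for linear, possibly rectangular, descriptor systems. Both papers let the interconnection vary. In a physical network it is dictated by balance laws, and only the components are uncertain. For linear systems this situation is the subject of structural controllability [5, 6].

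For nonlinear components, the linearization does not decide global controllability. The network
$$\dot x_1=-x_1-x_1^3+u,\qquad \dot x_2=-2x_2-x_2^3+u$$
has a controllable linearization, but no trajectory leaves $\{x_1-x_2\le1\}$. Jurdjevic and Kupka [7] gave a controllability criterion for polynomial ordinary differential equations of odd degree, and Pickard, Mao and Chen [8] studied a structural version for homogeneous systems on hypergraphs. Cuneo and Eckmann [9] proved bracket conditions for masses joined by inequivalent polynomial springs.

Damping injection $u=-y$ is globally stabilizing if no nonzero motion escapes both the resistors and the ports; see [11]. For mass–spring networks, Cuneo, Eckmann, Hairer and Rey-Bellet [10] exclude such motions by a condition on the graph, which already fails for a star damped at its centre. Transversality arguments, as in [12], need many free coefficients and do not reach large networks of, say, quartic elements.

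We introduce two linear-algebraic conditions (C) and (S) on $J,R,B,L$. Suppose that the $h_j$ are strongly convex polynomials of one even degree, and that the constraints freeze no separate group of elements. We prove:

- (C) holds if, and only if, (1.1) is relative generically globally controllable in every positive time.
- (S) holds if, and only if, $u=-y$ relative generically yields global exponential decay of the energy.

If a condition fails, then no choice of laws gives controllability or stabilizability, respectively. Theorems 4.2 and 5.1 also cover certain unequal degrees, listed in Section 2.1.

The stabilization result rests on Theorem 3.1. It shows that a nonconstant solution of a polynomial differential-algebraic equation forces its leading part to have a complex eigenvector. For polynomial vector fields this corresponds to the fact, which we take from Coutinho and Pereira [13], that invariant projective varieties contain singular points. Our proof adapts Bott's vanishing argument [14] to implicit equations, whose vector field may have poles.

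Section 2 introduces the system classes and the two conditions. Section 3 contains the Hautus test and the algebraic genericity statements. Controllability is treated in Section 4, stabilizability in Section 5, and the remaining cases are named in Section 6.

## 2 Controllability, stabilizability, and relative genericity

### 2.1 Port-Hamiltonian system classes

Put $E=[I_r,0]\in\mathbb R^{r\times n}$, where $r\ge1$. The vectors $\ell_j$ are nonzero and span $\mathbb R^n$, so $\dim X_S\le\dim L_S$ for all $S$. We say that $S$ *splits* if equality holds, that is, if $\mathbb R^n=L_S\oplus L_{S^c}$. Equivalently, $\operatorname{im}L^\top$ is invariant under the coordinate projection onto $\mathbb R^S$. Hence splitting sets are closed under complements, unions and intersections.

We assume throughout that
$$EX_S\ne\{0\}\quad\text{for every nonempty splitting set }S.\tag{2.1}$$
This is automatic for $r=n$. The elements of a set violating (2.1) are at rest in every solution and can be deleted.

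Fix even degrees $d_j\ge2$. The reference set is
$$
\Sigma_d=\Big\{h=(h_j)_{j\in[N]}\ \Big|\ h_j(s)=\sum_{k=2}^{d_j}\frac{c_{jk}}k s^k,\ \ c_j:=c_{jd_j}>0,\ \ h_j''>0\text{ on }\mathbb R\Big\}.
$$
We consider four patterns of degrees.

- **(I)** All $d_j$ are equal.
- **(II)** The coordinates of $x$ form two domains, with degrees $d'\ne d''$. Each $\ell_j$ lies in one domain, and $d_j$ is the degree of that domain. Each column of $B$ lies in one domain, $R$ has no entries between the domains, and $J$ has none within a domain.
- **(III)** $r=n$, and $\{j:d_j=k\}$ splits for every $k$. For $N=n=r$ this allows all even degrees.
- **(IV)** Each $d_j$ equals $2$ or is at least $2N+2$.

Only (II) restricts $J,R,B$. It includes linear masses and dampers joined by springs of one degree, also with massless nodes.

Besides $H$ we use
$$P(x)=\sum_j \frac{c_j}{d_j}z_j^{d_j},\qquad H^q(x)=\frac12\sum_jq_jz_j^2\quad(q\in\mathbb R^N_{>0}).$$
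Each $\Phi\in\{H,P,H^q\}$ is strictly convex and superlinear. So $\tilde\Phi(\xi):=\min_\eta\Phi(\xi,\eta)$ is attained at a unique point $x$, which depends continuously on $\xi$. The function $\tilde\Phi$ is convex, superlinear and $C^1$, its only critical point is $0$, and $\nabla\Phi(x)=E^\top\nabla\tilde\Phi(\xi)$.

Write $\tilde H^q(\xi)=\frac12\xi^\top Q(q)\xi$. By the implicit function theorem, $\nabla^2\tilde\Phi(\xi)=Q(q)$ whenever $\nabla^2\Phi(x)=L\operatorname{diag}(q)L^\top$ with $q>0$. For $\Phi=H$, both $x$ and $\tilde H$ are analytic in $\xi$.

In cases (I) and (II), give each coordinate the weight $w_a=1/d'$ or $1/d''$ of its domain, where $d'=d''$ in case (I). Put $\nu=1-1/d'-1/d''\ge0$. We write $W$ for $\operatorname{diag}(w_a)$ and for its $\xi$-block. With $M=R+BB^\top$,
$$W\ell_j=\ell_j/d_j,\qquad MW=WM,\qquad J\rho^{1-W}=\rho^{\nu+W}J.\tag{2.2}$$
The functions $H_\rho(x)=\rho^{-1}H(\rho^Wx)$ tend to $P$ coefficientwise, and $H_\rho\ge\alpha P$ with some $\alpha>0$ independent of $\rho$. Thus the minimizers converge, and
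$$\tilde H_\rho\to\tilde P\quad\text{in }C^1_{\rm loc}\quad(\rho\to\infty).\tag{2.3}$$

### 2.2 Controllability and stabilizability

Inputs are locally integrable. We adapt the notions of [1] as follows.

**Definition 2.1.** System (1.1) is *strongly controllable in time* $t_1>0$ if for all $\xi^0,\xi^1\in\mathbb R^r$ there is a solution with $\xi(0)=\xi^0$ and $\xi(t_1)=\xi^1$. It is *strongly stabilizable* if for every $\xi^0$ there is a solution with $\xi(0)=\xi^0$ and $\xi(t)\to0$.

Put $A=J-M$. The feedback $u=-y+\bar u$ turns (1.1) into
$$\dot\xi=f(\xi)+B\bar u,\qquad f=A\nabla\tilde H.\tag{2.4}$$
Since $\ker A=\ker J\cap\ker M$, the matrix $A$ is invertible if, and only if, $\operatorname{rk}[J,R,B]=r$. In that case put
$$K=E^\top A^{-1}E,\qquad \hat B=E^\top A^{-1}B,\qquad D=MA^{-1}E.$$
The system then reads $K\dot x=\nabla H(x)+\hat B\bar u$. From $A^{-1}+A^{-\top}=-2A^{-\top}MA^{-1}$ we obtain
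$$K+K^\top\le0,\qquad Dx=0\ \Longrightarrow\ K^\top x=-Kx,\ \ \hat B^\top x=0.\tag{2.5}$$

**Definition 2.2.** A *subnetwork* is a splitting set $S$ with $KX_S\subseteq L_S$. The two structural conditions are:

- **(C)** $\operatorname{rk}[J,R,B]=r$, and $[N]$ is the only subnetwork with $\operatorname{im}\hat B\subseteq L_S$.
- **(S)** $\operatorname{rk}[J,R,B]=r$, and $\emptyset$ is the only subnetwork with $DX_S=\{0\}$.

For $r=n$, a set $S$ is a subnetwork exactly when $AL_S\subseteq X_S$. Apart from the rank condition, (C) then says that every element can be reached from one with $B^\top\ell_i\ne0$ along arrows $i\to j$ with $\ell_j^\top(J-R)\ell_i\neq0$. Likewise, (S) says that each component of the graph with edges $\ell_j^\top J\ell_i\ne0$ contains an element with $M\ell_j\ne0$.

**Lemma 2.3.** *Let the even degrees and $h\in\Sigma_d$ be arbitrary. If (C) fails, then all states $\xi$ reachable from $0$ lie in a proper subspace. If (S) fails, then (1.1) is not strongly stabilizable.*

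*Proof.* If $p\ne0$ and $p^\top[J,R,B]=0$, then $p^\top\xi$ is conserved, and both claims follow. So let $A$ be invertible.

For a subnetwork $S$ write $x=x'+x''\in X_S\oplus X_{S^c}$. Then $H(x)=H(x')+H(x'')$ and $\frac{d}{dt}H(x')=(\dot x')^\top(K\dot x-\hat B\bar u)$, and likewise for $x''$.

Let $S\ne[N]$ and $\operatorname{im}\hat B\subseteq L_S$. Then $\frac d{dt}H(x'')=(\dot x'')^\top K\dot x''\le0$, so only states in $EX_S$ are reachable from $0$. If $EX_S=\mathbb R^r$, then $\operatorname{im}E^\top=KX_S\subseteq L_S$. This gives $EX_{S^c}=\{0\}$, contrary to (2.1).

Let $S\neq\emptyset$ and $DX_S=\{0\}$. By (2.5),
$$\tfrac d{dt}H(x')=-(K\dot x')^\top\dot x=-(K\dot x')^\top\dot x'=0 .$$
By (2.1) there is $g$ with $E^\top g\notin L_{S^c}$. The minimizer of $H(x)-g^\top Ex$ satisfies the constraint and has $x'\neq0$. No solution starting there tends to zero. ∎

### 2.3 Genericity and relative genericity

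Following [1, 2], a set is *relative generic* in a reference set if it contains all points of the reference set outside some algebraic set, and these points are dense in the reference set. Since $\Sigma_d$ is open, this means that the exceptions lie in a proper algebraic set. "For generic $c$" means for all $c\in\mathbb R^N_{>0}$ outside a proper algebraic set, whatever the other coefficients of $h\in\Sigma_d$ are.

We use standard facts on the dimension of complex constructible sets and real semialgebraic sets. A rational map does not increase dimension, and it lowers dimension if all its nonempty fibres are infinite. A subset of $\mathbb C^S$ or $\mathbb R^S$ of dimension less than $|S|$ is avoided by $(c_j)_{j\in S}$ for generic $c$.

## 3 Relative generic sets

We begin with the Hautus test. The weighted degree of a monomial $x^\alpha$ is $\sum_aw_a\alpha_a$.

**Theorem 3.1.** *Let $w_a>0$, $\gamma_b>0$ and $\nu\ge0$ be rational. Let $F:\mathbb C^n\to\mathbb C^r$ and $G:\mathbb C^n\to\mathbb C^p$ be polynomial, where $F_a$ and $G_b$ have weighted degrees at most $w_a+\nu$ and $\gamma_b$. Denote by $F^\infty,G^\infty$ the parts of exactly these degrees. Suppose that*
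$$\operatorname{rk}\,[\,EWx,\ F^\infty(x)\,]=2\qquad\text{for all }x\in\mathbb C^n\setminus\{0\}\text{ with }G^\infty(x)=0.\tag{3.1}$$
*Then every continuous function $x$ on an interval with $Ex\in C^1$ and*
$$\tfrac d{dt}Ex=F(x),\qquad 0=G(x)$$
*is constant.*

*Proof.* Multiplying by a common denominator, we may assume that $w_a,\gamma_b,\nu$ are integers.

The map $E$ has finite fibres on $\{G=0\}$ and on $\{G^\infty=0\}$. Indeed, an infinite fibre is unbounded. Rescaling an unbounded sequence in it to the unit sphere by matrices $\rho^{-W}$ gives a limit $x\neq0$ with $Ex=0$ and $G^\infty(x)=0$, contrary to (3.1).

Let $Z$ be an irreducible subvariety of either set. The regular points $x$ at which $E$ is injective on $T_xZ$ then form a nonempty Zariski-open set $Z^\circ$. Call $Z$ *$F$-invariant* if $F(x)\in E\,T_xZ$ on $Z^\circ$. This condition is Zariski-closed in $Z^\circ$, so it suffices to check it on a Zariski-dense subset.

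*Step 1: A nonconstant solution yields an $F$-invariant variety $Z$ of dimension $\delta\ge1$.*

As the fibres are finite, $Ex$ is nonconstant. Restrict to an interval on which its derivative is nonzero. Choose an open subinterval whose image has minimal Zariski closure $Z$. Every smaller interval has the same closure, so $Z$ is irreducible, and $\dim Z\geq1$.

After shrinking, the image lies in $Z^\circ$, where $E$ is an immersion. Hence $x$ is $C^1$ there, and $F(x)=E\dot x\in E\,T_xZ$.

*Step 2: There is an $F^\infty$-invariant variety $Y\subseteq\{G^\infty=0\}$ of dimension $\delta$ that is stable under all $s^W$, $s\in\mathbb C^*$.*

Let $\hat Z$ be the closure of $\{(s,s^Wx):s\ne0,\ x\in Z\}$. It is irreducible of dimension $\delta+1$ and contains the origin. Let $Y$ be an irreducible component of $\hat Z\cap\{s=0\}$. It has dimension $\delta$, is stable under $s^W$, and lies in $\{G^\infty=0\}$.

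The normalization of $\hat Z$ is smooth in codimension one. Above a general point of $Y$, the normalization map therefore has the local form
$$\mathbb C\times\mathbb C^\delta\ni(\tau,\zeta)\mapsto(\tau^k,\phi(\tau,\zeta)),$$
where $\phi(0,\cdot)$ is a chart of $Y^\circ$. In particular, $E\partial_\zeta\phi$ has rank $\delta$ for small $\tau$.

Put $\hat F_a(s,x)=s^{w_a+\nu}F_a(s^{-W}x)$. This is a polynomial, and $\hat F(0,\cdot)=F^\infty$. For small $\tau\ne0$, the map $\zeta\mapsto\tau^{-kW}\phi(\tau,\zeta)$ is an immersion into $Z$, with values in $Z^\circ$ on a dense set. Invariance of $Z$ gives
$$\hat F(\tau^k,\phi)\in\operatorname{im}E\partial_\zeta\phi .$$
By continuity and constancy of the rank, this also holds at $\tau=0$. So $Y$ is $F^\infty$-invariant.

*Step 3: No such $Y$ exists.*

There is a holomorphic vector field $v$ on $Y^\circ$ with $Ev=F^\infty$. By (3.1) it is nowhere parallel to the tangent field $Wx$, so $\delta\ge2$.

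Let $\psi(\zeta)=(\zeta_1^{w_1},\dots,\zeta_n^{w_n})$, and let $\Gamma$ be an irreducible component of $\psi^{-1}(Y)$ that is mapped onto $Y$. Then $\Gamma$ is an ordinary cone of dimension $\delta$. On a dense open subset of $\Gamma$, the field $v$ lifts to a holomorphic field, again called $v$, which is nowhere radial.

Let $\Omega\supseteq\Gamma\setminus\{0\}$ be the open cone on which $EW\psi$ and $F^\infty\circ\psi$ are independent. For $\zeta\in\Omega$, let $\alpha(\zeta)\in\mathbb C^r$ minimize $\sum_{a\le r}\|\zeta\|^{2w_a}|\alpha_a|^2$ subject to
$$\sum_{a\le r}\alpha_aw_a\psi_a(\zeta)=1,\qquad\sum_{a\le r}\alpha_aF_a^\infty(\psi(\zeta))=0.$$
Then $\alpha$ is smooth, and $\alpha_a(s\zeta)=s^{-w_a}\alpha_a(\zeta)$. The $(1,0)$-form $\theta=\sum_a\alpha_a\,d\psi_a$ is thus $\mathbb C^*$-invariant. It takes the value $1$ on the Euler field and $0$ on $v$.

It follows that $\beta=\theta-\partial\log\|\zeta\|^2$ descends to a smooth $(1,0)$-form on the neighbourhood $\mathbb P\Omega$ of $\mathbb P\Gamma$. The form $\bar\partial\theta$ descends to $\omega+\bar\partial\beta$, where $\omega=\bar\partial\partial\log\|\zeta\|^2$ is a nonzero multiple of the Fubini–Study form.

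Since $v$ is holomorphic, $\iota_v\bar\partial\theta=-\bar\partial(\theta(v))=0$ on $\Gamma$ wherever $v$ is defined. Hence $\omega+\bar\partial\beta$ is degenerate on a dense subset of $\mathbb P\Gamma_{\rm reg}$, and $(\omega+\bar\partial\beta)^{\delta-1}=0$ on all of $\mathbb P\Gamma_{\rm reg}$.

On the other hand, $(\omega+\bar\partial\beta)^{\delta-1}=\omega^{\delta-1}+\bar\partial\sigma$ for a smooth form $\sigma$ of type $(\delta-1,\delta-2)$ on $\mathbb P\Omega$. By its type, $\bar\partial\sigma=d\sigma$ on $\mathbb P\Gamma_{\rm reg}$. Exact forms integrate to zero over a compact analytic variety, singular or not [15, Ch. 0.2]. Therefore $\int_{\mathbb P\Gamma}\omega^{\delta-1}=0$, although $\mathbb P\Gamma$ has positive volume. ∎

The conditions (C) and (S) enter through a dimension count. For matrices $K',D'$ put
$$\mathcal L_S(K',D')=\{(x,e)\in X_S\times\mathbb R^S: K'x=Le,\ D'x=0\}.$$
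We keep the same notation for subspaces after extending scalars.

**Lemma 3.2.** *We have $\dim\mathcal L_S(K',D')\le|S|$, with equality if, and only if, $S$ splits, $K'X_S\subseteq L_S$ and $D'X_S=\{0\}$. In particular, for $S\ne\emptyset$,*
$$\text{(S)}\Rightarrow\dim\mathcal L_S(K,D)<|S|,\qquad\text{(C)}\Rightarrow\dim\mathcal L_S(K^\top,\hat B^\top)<|S|.$$

*Proof.* The projection $(x,e)\mapsto x$ has a kernel of dimension $|S|-\dim L_S$ and the image $\{x\in X_S:K'x\in L_S,\ D'x=0\}$. This proves the first statement and the implication for (S). Equality for $(K^\top,\hat B^\top)$ would make $S^c$ a subnetwork with $\operatorname{im}\hat B\subseteq L_{S^c}$. ∎

Two more notions are needed. A *silent motion* of $\Phi\in\{H,P,H^q\}$ is a solution, on an interval, of
$$\dot\xi=J\nabla\tilde\Phi(\xi),\qquad M\nabla\tilde\Phi(\xi)=0.$$
A subspace $V\supseteq\operatorname{im}B$ of $\mathbb R^r$ is *saturated* if it has the following property. Whenever $v\in V$, $k\geq1$, $g$ is an analytic vector field such that $g-f$ has values in $V$, and
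$$\rho^{-k}g(\xi\pm\rho v)\to\pm v^+\quad\text{locally uniformly in }\xi\text{ as }\rho\to\infty\tag{3.2}$$
for a constant vector $v^+$, then $v^+\in V$.

**Proposition 3.3.**

(a) *Assume (S), and (I) or (II). For generic $c$, all silent motions of $H$ and of $P$ are zero. In particular, (S) alone implies the same for $H^q$ with generic $q$.*

(b) *Assume (S) and (IV). For relative generic $h\in\Sigma_d$, all silent motions of $H$ are zero.*

(c) *Assume (C). There is a polynomial $\Delta\neq0$ such that $(AQ(q),B)$ is controllable for all $q>0$ with $\Delta(q)\ne0$.*

(d) *Assume (C), and either (I), or (II) with $R=0$. For generic $c$, the only saturated subspace is $\mathbb R^r$.*

(e) *The conclusion of (d) also holds under (C) and (III).*

*Proof.* **(a)** We apply Theorem 3.1 to $F=J\nabla_\xi\Phi$ and $G=(\nabla_\eta\Phi,M\nabla_\xi\Phi)$ for $\Phi\in\{H,P\}$. By (2.2) the degree bounds hold, and the leading parts are obtained by taking $\Phi=P$.

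Let $x$ violate (3.1). Put $S=\operatorname{supp}x$ and $e_j=c_jz_j^{d_j-1}$. Then $(x,e)$ lies in the constructible set $\mathcal H_S\subseteq X_S\times\mathbb C^S$ defined by
$$\operatorname{supp}x=S,\qquad Le=E^\top g,\qquad Mg=0,\qquad\operatorname{rk}[EWx,Jg]<2,\qquad\text{where }g=ELe.$$
This set does not depend on $c$. On it $Jg=Ag$, so one of three cases occurs.

- $g=0$. Then $e\perp L^\top X_S$.
- $Ex=0$. Then $x\in X_S\cap\ker E$ and $e\perp L^\top(X_S\cap\ker E)$.
- $EWx=\mu Ag$ with $\mu\ne0$. Then $(Wx,\mu e)\in\mathcal L_S(K,D)$.

In the first two cases $(x,e)$ lies in a fixed space of dimension $|S|$. In the third, Lemma 3.2 and the extra parameter $\mu$ give the same bound. So $\dim\mathcal H_S\le|S|$.

The map $(x,e)\mapsto(e_j/z_j^{d_j-1})_{j\in S}$ recovers $(c_j)_{j\in S}$. It is constant on the curves $\rho\mapsto(\rho^Wx,(\rho^{1-1/d_j}e_j)_j)$, which stay in $\mathcal H_S$ by (2.2). Its image thus has dimension less than $|S|$, and (3.1) holds for generic $c$.

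Silent motions are then constant. They satisfy $A\nabla\tilde\Phi=0$, so they are zero. The last claim is the case in which all degrees are $2$.

**(b)** We count jets, in the spirit of [12]. Put $q_j=h_j''(0)$. Let $x$ belong to a nonconstant silent motion, which is analytic. Let $e_j=h_j'(z_j)$, and let $S$ be the set of $j$ with nonconstant $z_j$. From $K\dot x=Le$ and $D\dot x=0$ we get
$$p_k:=(x^{(k+1)},e^{(k)})\in\mathcal L_S(K,D)\qquad(k\ge1).$$
Put $S_1=\{j\in S:d_j=2\}$ and $S_2=S\setminus S_1$. If $S_2=\emptyset$, then $\dot x$ gives a nonzero silent motion of $H^q$, which (a) excludes for generic $q$. So let $\sigma:=|S_2|\ge1$.

Define linear maps on $\mathcal L_S(K,D)$ by $\mathsf e(x,e)=(e_j)_{j\in S_1}$ and $\mathsf z(x,e)=(q_jz_j)_{j\in S_1}$. Then $\mathsf ep_{k+1}=\mathsf zp_k$. We claim that $\dim\ker(\mathsf e-\mathsf z)<\sigma$ for generic $(q_j)_{j\in S_1}$.

Indeed, take a kernel element and put $T=\{j\in S_1:z_j\ne0\}$. The element lies in $\mathcal L_{T\cup S_2}(K,D)$ and determines $q_j$ for $j\in T$. By Lemma 3.2, the pairs formed by $(q_j)_{j\in S_1}$ and a kernel element make up a set of dimension less than $|S_1|+\sigma$. The claim follows.

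Fix such coefficients and put $\kappa=2N+1$. The pencil $s\mathsf e-\mathsf z$ has $\operatorname{rk}(\mathsf e-\mathsf z)$ rows that are independent over $\mathbb R(s)$. Their multiples by $1,\dots,s^{\kappa-2}$ are independent over $\mathbb R$. Hence $(p_1,\dots,p_\kappa)$ lies in a space of dimension at most $N-1+(\kappa-1)(\sigma-1)$.

Choose a time at which $\dot z_j\ne0$ for all $j\in S_2$. The chain rule expresses $h_j''(z_j),\dots,h_j^{(\kappa+1)}(z_j)$ rationally through $\dot z_j$ and $p_1,\dots,p_\kappa$. Since $d_j\ge\kappa+1$, these are $\kappa\sigma$ independent affine conditions on $(h_j)_{j\in S_2}$. Including $z_j$ and $\dot z_j$, they depend on at most
$$2\sigma+N-1+(\kappa-1)(\sigma-1)=\kappa\sigma+\sigma+N-\kappa<\kappa\sigma$$
parameters. So the exceptional $h$ lie in a semialgebraic set of positive codimension. Constant silent motions are zero as in (a).

**(c)** If the pair is uncontrollable, there are $p\in\mathbb C^r\setminus\{0\}$ and $\lambda\ne0$ with $Q(q)A^\top p=\lambda p$ and $B^\top p=0$. Choose $x$ with $Ex=A^\top p$ and $Le=E^\top Q(q)Ex$, where $e_j=q_jz_j$. For $S=\operatorname{supp}x$ we obtain $(x,e/\lambda)\in\mathcal L_S(K^\top,\hat B^\top)$.

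Thus $(q_j)_{j\in S}$ is a rational function of $\lambda$ and of a point in the projectivization of this space. By Lemma 3.2 these are fewer than $|S|$ parameters.

**(d)** *Step 1: Reduction.* We show that every saturated subspace contains a subspace $V$ with
$$\operatorname{im}B\subseteq V,\qquad A\nabla\tilde P(V)\subseteq V.\tag{3.3}$$
In case (I), (2.3) and the evenness of $\tilde P$ give (3.2) with $g=f$ and $v^+=A\nabla\tilde P(v)$. So the saturated subspace itself satisfies (3.3).

In case (II), $\tilde H$ and $\tilde P$ are sums of functions of one domain each. As $R=0$, we may take $g=J\nabla\tilde H$. For $v$ in one domain, (3.2) holds with $v^+=J\nabla\tilde P(v)$, which lies in the other domain. Let $V$ be spanned by those vectors of the saturated subspace that lie in a single domain. Then (3.3) holds.

It remains to prove that (3.3) forces $V=\mathbb R^r$ for generic $c$.

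*Step 2: A distinguished point of $V$.* By (C) we can fix $u_0$ such that $b=\hat Bu_0\notin L_S$ for all subnetworks $S\ne[N]$. The map
$$\Psi(\xi)=\nabla\tilde P(\xi)-A^{-1}\xi+A^{-1}Bu_0$$
sends $V$ into $U=A^{-1}V$. For large $\xi$ we have $\xi^\top\Psi(\xi)\ge\tilde P(\xi)-\|A^{-1}Bu_0\|\|\xi\|>0$. Brouwer's theorem gives $\xi\in V$ with $\Psi(\xi)\perp V$.

The orthogonal projection of $\nabla\tilde P(V)\subseteq U$ to $V$ is onto, as one sees by minimizing $\tilde P(\xi)-v^\top\xi$ on $V$ for each $v\in V$. Since $\dim U=\dim V$, we get $U\cap V^\perp=\{0\}$. Thus $\Psi(\xi)=0$. The minimizer $x$ of $P$ over this $\xi$ satisfies
$$Kx=Le+b,\qquad e_j=c_jz_j^{d_j-1}.\tag{3.4}$$

*Step 3: The linearization at this point is controllable.* Let
$$\mathcal A_S=\{(x,e)\in X_S\times\mathbb R^S:Kx=Le+b\}.$$
Let $S\ne[N]$. If $S$ is a subnetwork, then $\mathcal A_S$ is empty by the choice of $b$. Otherwise $\dim\mathcal A_S<|S|$ by Lemma 3.2. So for generic $c$, all solutions of (3.4) have support $[N]$.

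The same count applies to the linear equation $Kx=L\operatorname{diag}(q)L^\top x+b$, which is solvable for all $q>0$ by (2.5). Hence $(x,e)\mapsto(e_j/z_j)_j$ has a Zariski-dense image on the $N$-dimensional affine space $\mathcal A_{[N]}$.

Put $\hat q_j=(d_j-1)e_j/z_j$. Then $\Delta(\hat q)$ is a nonzero rational function on $\mathcal A_{[N]}$, and its zero set has dimension less than $N$. So for generic $c$, all solutions of (3.4) also satisfy $\Delta(\hat q)\ne0$.

At the point from Step 2 we have $\hat q>0$ and $\nabla^2P(x)=L\operatorname{diag}(\hat q)L^\top$. Differentiating (3.3) gives $AQ(\hat q)V\subseteq V$. By (c), $V=\mathbb R^r$.

**(e)** Here $K=A^{-1}$. Taking $g=A\sum_{j\notin S}h_j'(z_j)\ell_j$ in (3.2) shows that a saturated subspace $V$ obeys the following rule:

> If $S$ splits, $AL_S\subseteq V$, $v\in V$, and $\ell_j^\top v=0$ for all $j\notin S$ with $d_j>k$, then $A\sum_{j\notin S,\,d_j=k}c_j(\ell_j^\top v)^{k-1}\ell_j\in V$.

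Regard the $c_j$ as indeterminates, and order $\mathbb F=\mathbb R(c)$ so that they are positive. Let $V\subseteq\mathbb F^n$ be the smallest subspace that contains $\operatorname{im}B$ and obeys the rule. It is generated in finitely many steps, and these specialize to generic real $c$. So it suffices to prove $V=\mathbb F^n$.

*Step 1: Decomposition by degree.* Let $U=KV$, and let $S$ be the largest splitting set with $L_S\subseteq U$. The sets $S_k=\{j\notin S:d_j=k\}$ split, so $\mathbb F^n=X_S\oplus\bigoplus_kX_{S_k}$. Let $V_k$ consist of the $X_{S_k}$-components of those $v\in V$ whose $X_{S_i}$-components vanish for all $i>k$. Then
$$\dim V=\dim(V\cap X_S)+\sum_k\dim V_k .$$
By the rule, $U_k:=\operatorname{span}\nabla P(V_k)\subseteq U\cap L_{S_k}$. No nonzero $v\in V_k$ is orthogonal to $U_k$, because $v^\top\nabla P(v)>0$. So $\dim U_k\ge\dim V_k$. As $\dim U=\dim V$, we conclude
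$$X_S\subseteq V,\qquad\dim U_k=\dim V_k,\qquad U=L_S\oplus\bigoplus_kU_k .$$
In particular, the pairing of $U_k$ with $V_k$ is nondegenerate.

*Step 2: Let $\mathbb F_0=\mathbb R(c_j:d_j=2)$. Then $U_k\cap\mathbb F_0^n=\{0\}$ for $k\ge4$.*

Suppose $0\neq\beta\in U_k\cap\mathbb F_0^n$. Let $T\subseteq S_k$ be the smallest splitting set with $\beta\in L_T$. Over the real closure of $\mathbb F$, the function $P(x)-\beta^\top x$ has a minimizer on $V_k$, by Tarski's transfer principle. Nondegeneracy of the pairing gives $\nabla P(x)=\beta$ there, and strict convexity gives $x\in X_T$.

Now take any solution of $\nabla P(x)=\beta$ in $X_T$ over the algebraic closure. Let $T'$ be its support and $e_j=c_jz_j^{k-1}$. The pair $(x,e)$ lies in the affine space
$$\{(x,e): x\in X_{T'},\ e_j=0\text{ for }j\notin T',\ Le=\beta\}.$$
This space is defined over $\mathbb F_0$. Its dimension is at most $|T'|$, with equality only if $T'$ splits. But $\mathbb F_0(x,e)$ contains the independent elements $c_j$, $j\in T'$. Hence $T'$ splits, so $T'=T$, and $(x,e)$ is a generic point of this space.

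Consequently all these solutions are conjugate over $\mathbb F$. One of them lies in $V_k$, so all do. They are simple, since they form the generic fibre of the dominant map $(x,e)\mapsto(c_j)_{j\in T}$ in characteristic zero.

The same count, with $\beta=0$ and one $z_j$ normalized to $1$, shows that there are no solutions at infinity. Let $t=\dim X_T$. By Bézout's theorem there are $(k-1)^t$ solutions, and a hyperplane of $X_T$ contains at most $(k-1)^{t-1}$ of them. So they span $X_T$. This gives $X_T\subseteq V_k$ and $L_T\subseteq U_k$, contrary to the maximality of $S$.

*Step 3: Conclusion.* The $\mathbb F_0$-space $U_0=U\cap\mathbb F_0^n$ contains $\operatorname{im}\hat B$. By Steps 1 and 2 it lies in $L_S\oplus U_2$. Put $q_j=c_j$ if $d_j=2$, and choose the other $q_j$ as positive reals such that $\Delta(q)\ne0$ in $\mathbb F_0$.

The matrix $Q=L\operatorname{diag}(q)L^\top$ maps $X_S\oplus V_2\subseteq V$ onto $L_S\oplus U_2$. Thus $KQ^{-1}U_0\subseteq U_0$. So $AU_0$ contains $\operatorname{im}B$ and is invariant under $(AQ)^{-1}$, hence under $AQ$. By (c), the Kalman matrix of $(AQ,B)$ has rank $n$ over $\mathbb F_0$. Therefore $U_0=\mathbb F_0^n$ and $V=\mathbb F^n$. ∎

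## 4 Relative genericity of controllability

The next lemma is the saturation method of Jurdjevic and Kupka [7]. We include a proof because the constraints make $f$ non-polynomial.

**Lemma 4.1.** *If $\mathbb R^r$ is the only saturated subspace, then (1.1) is strongly controllable in every positive time.*

*Proof.* We work with (2.4) and piecewise constant $\bar u$.

*Step 1: Approximate controllability.* Write $\xi\leadsto\xi'$ if for every $\varepsilon>0$ the state $\xi$ can be steered into the $\varepsilon$-ball about $\xi'$ in time at most $\varepsilon$. By continuous dependence, this relation is transitive. So
$$V=\{v:\xi\leadsto\xi+sv\text{ for all }\xi\in\mathbb R^r,\ s\in\mathbb R\}$$
is a subspace. Short large inputs show that it contains $\operatorname{im}B$.

Let $v,k,g,v^+$ be as in (3.2). A trajectory of $g$ of duration $t$ solves $\dot\xi=f(\xi)+b(\cdot)$ with a continuous $V$-valued function $b$. It is the limit of the splitting scheme that alternates the flow of $f$ with translations in $V$. So its end point can be approached arbitrarily closely in time $t+\varepsilon$.

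Now translate $\xi$ by $\pm\rho v$, follow $g$ for the time $s\rho^{-k}$ with $s>0$, and translate back. By (3.2), the result tends to $\xi\pm sv^+$ as $\rho\to\infty$. Thus $v^+\in V$. So $V$ is saturated, and $\xi\leadsto\xi'$ for all $\xi,\xi'$.

*Step 2: The rank condition.* Let $\mathfrak L$ be the Lie algebra generated by $f$ and the columns of $B$. Put $V'=\bigcap_\xi\mathfrak L(\xi)$. The fields are analytic, so by Nagano's theorem [16] an integral manifold of $\mathfrak L$ passes through every point. Hence the vector fields with values in $\mathfrak L(\cdot)$ are closed under brackets.

Let $v,k,g,v^+$ be as in (3.2) for $V'$. All derivatives $\partial_v^ig(\xi)$, $i\ge0$, lie in $\mathfrak L(\xi)$. By analyticity, $g(\xi+\rho v)\in\mathfrak L(\xi)$ for all $\rho$, and so $v^+\in V'$. Thus $V'$ is saturated, and $\mathfrak L(\xi)=\mathbb R^r$ everywhere.

*Step 3: Exact controllability.* Apply Krener's theorem [17] in reversed time. Under the rank condition, the states that can be steered to a given target in time at most $\varepsilon$ form a set with nonempty interior. By Step 1, this set can be reached from anywhere in time at most $\varepsilon$. To obtain a prescribed duration, pass through the equilibrium $0$ and wait there. ∎

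**Theorem 4.2.** *Let $J,R,B,L$ be as in Section 2.1, including (2.1). Let the even degrees satisfy (I), or (II) with $R=0$, or (III). Then the following are equivalent.*

(i) *Condition (C) holds.*

(ii) *For some $h\in\Sigma_d$, system (1.1) is strongly controllable in some time.*

(iii) *The laws $h$ for which (1.1) is strongly controllable in every positive time are relative generic in $\Sigma_d$.*

*In (iii), the exceptional algebraic set can be chosen to involve only the leading coefficients $c_1,\dots,c_N$.*

*Proof.* Proposition 3.3 (d), (e) and Lemma 4.1 give (i)⇒(iii) and the last sentence. The implication (iii)⇒(ii) is clear, and (ii)⇒(i) follows from Lemma 2.3. ∎

Condition (C) does not involve the degrees. Applying the theorem also with all $d_j=2$ gives a comparison with linear networks.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, system (1.1) is relative generically strongly controllable if, and only if, $((J-R)Q(q),B)$ is controllable for at least one $q>0$.*

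## 5 Relative genericity of stabilizability

**Theorem 5.1.** *Let $J,R,B,L$ be as in Section 2.1, including (2.1). Let the even degrees satisfy (I), (II) or (IV). Then the following are equivalent.*

(i) *Condition (S) holds.*

(ii) *For some $h\in\Sigma_d$, system (1.1) is strongly stabilizable.*

(iii) *The laws $h$ for which $u=-y$ makes the origin globally asymptotically stable are relative generic in $\Sigma_d$.*

*In cases (I) and (II), these are also equivalent to:*

(iv) *For relative generic $h\in\Sigma_d$ there is $\varepsilon>0$ such that all solutions with $u=-y$ satisfy*
$$H(x(t))\le e^{\varepsilon(1-t)}H(x(0))\qquad(t\ge0).$$

*Proof.* The implications (iv)⇒(iii)⇒(ii) are clear, and (ii)⇒(i) follows from Lemma 2.3.

Assume (S). In closed loop,
$$\tfrac d{dt}\tilde H(\xi)=-g^\top Mg,\qquad g=\nabla\tilde H(\xi).$$
So solutions with constant energy are silent motions. As $\tilde H$ is proper and positive definite, Proposition 3.3 (a), (b) and LaSalle's principle give (iii).

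Now assume also (I) or (II). Choose $c$ and $q=(h_j''(0))_j$ generic, so that $H$, $P$ and $H^q$ have no nonzero silent motions. We claim that there is $\varepsilon>0$ such that all nonzero closed-loop solutions satisfy
$$\int_0^\tau g^\top Mg\,dt\ge\varepsilon\tau\rho,\qquad\text{where }\rho=\tilde H(\xi(0)),\quad\tau=\min\{1,\rho^{-\nu}\}.\tag{5.1}$$
Otherwise there are solutions $\xi_k$ violating (5.1) with constants $\varepsilon_k\to0$. We may assume $\rho_k\to\rho_*\in[0,\infty]$.

*Case $0<\rho_*<\infty$.* A subsequence converges to a silent motion of $H$ with energy $\rho_*$, a contradiction.

*Case $\rho_*=0$.* Eventually $\tau_k=1$. The functions $\zeta_k=\xi_k/\sqrt{\rho_k}$ are bounded, since $H$ is strongly convex. They solve the closed-loop equation for the energies $\rho_k^{-1}\tilde H(\sqrt{\rho_k}\,\cdot)$, which tend to $\tilde H^q$ in $C^1_{\rm loc}$. They start with energy $1$ and lose at most $\varepsilon_k$ on $[0,1]$. A subsequence converges to a nonzero silent motion of $H^q$, a contradiction.

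*Case $\rho_*=\infty$.* Put $\zeta_k(s)=\rho_k^{-W}\xi_k(\tau_ks)$ and $m_k(s)=Mg_k(\tau_ks)$ for $s\in[0,1]$. The failure of (5.1) gives $\|m_k\|_{L^2(0,1)}=o(\rho_k^{1/2})$. By (2.2),
$$\zeta_k'=J\nabla\tilde H_{\rho_k}(\zeta_k)-\rho_k^{-\nu-W}m_k,\qquad M\nabla\tilde H_{\rho_k}(\zeta_k)=\rho_k^{W-1}m_k .$$
All weights satisfy $1-w_a\ge\frac12$ and $\nu+w_a\ge\frac12$. So both terms containing $m_k$ tend to zero in $L^2$.

Moreover, $\alpha\tilde P(\zeta_k)\le\tilde H_{\rho_k}(\zeta_k)\le1$ and $\tilde H_{\rho_k}(\zeta_k(0))=1$. Hence the $\zeta_k$ are bounded and equicontinuous. By (2.3), a subsequence converges to a silent motion of $P$ with energy $1$, again a contradiction.

This proves (5.1). The energy therefore drops by at least the factor $e^{-\varepsilon\tau}$ during the time $\tau$. When this is iterated, the step lengths are nondecreasing and at most $1$, and (iv) follows. ∎

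**Corollary 5.2.** *Under the assumptions of Theorem 5.1, damping injection is relative generically globally stabilizing if, and only if, $((J-R)Q(q),B)$ is stabilizable for at least one $q>0$.*

*Proof.* Apply Theorem 5.1 with the given degrees and with all $d_j=2$. ∎

## 6 Conclusion and outlook

For the degree patterns in Theorems 4.2 and 5.1, the fixed data $J,R,B,L$ decide whether a generic polynomial network is globally controllable or stabilizable. The obstructions are the same as for linear components. For controllability, and for asymptotic stabilization in cases (I) and (II), only one coefficient per element has to be generic.

We have not settled arbitrary unequal degrees. Controllability remains open outside the patterns of Theorem 4.2, for example for two domains with both resistors and algebraic constraints. Stabilizability remains open outside (I), (II) and (IV). Uniform exponential decay should not be expected for all patterns, since stiff elements can trap energy for long times; see [18] and [10, Remark 2.11]. State-dependent interconnections are not treated here.
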